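\documentclass{amsart}

\usepackage{amssymb}
\usepackage{enumerate}

\numberwithin{equation}{section}

\newcommand{\bB}{\mathbb{B}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}

\theoremstyle{plain} \newtheorem{Theo}{Theorem}[section]
\theoremstyle{plain} \newtheorem{Prop}[Theo]{Proposition}
\theoremstyle{remark} \newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title{Existence of hyperdeterminantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Determinantal point processes have explicit correlation functions, and for
a Hermitian kernel their existence can be read off from the spectrum. Evans
and Gottlieb proposed an analogue based on Cayley's first hyperdeterminant
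of a kernel in $2M$ variables, but their densities are in general not
consistent when $M \ge 2$. We show that hyperdeterminantal processes exist
under a spectral condition. If $K_1, \ldots, K_M$ are positive
semi-definite kernels with unit diagonal whose operator norms on $L^2(\mu)$
sum to at most $1/50$, then the products
$\prod_m \det(K_m(x_i;x_j))$ are the correlation functions, with respect to
$\mu$, of a point process. The kernels need not be integrable, $M$ may be
infinite, and $1/50$ cannot be replaced by any number greater than $1/e$. On
countable spaces we obtain a similar theorem for kernels that need not be
products, namely suitably bounded Hermitian perturbations of a multiple of
the identity array. For products with $M=2$ we give an exact existence
criterion and show that the number of points in a relatively compact set is
distributed as a sum of independent Bernoulli random variables. This
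representation can fail for every $M \ge 3$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be a Radon measure on a locally compact Polish space $\Sigma$. A
point process on $\Sigma$ has correlation functions $\rho_N$, $N \ge 1$, if
its $N^{\mathrm{th}}$ factorial moment measure has density $\rho_N$ with
respect to $\mu^{\otimes N}$. It is determinantal with kernel $K$ if
\[
\rho_N(x_1, \ldots, x_N) = \det(K(x_i;x_j))_{i,j=1}^N.
\]
Such a formula is only useful as a model if one can tell that a process
satisfying it exists. The theorem of Macchi and Soshnikov
\cite{Mac75,Sos00} does this: a positive semi-definite, locally trace class
kernel defines a process if and only if its operator norm on $L^2(\mu)$ is
at most $1$. See \cite{HKPV06} for a survey.

The determinant has been replaced by the permanent, by immanants and by
alpha-permanents \cite{Mac75,DE00,VJ97,ST03}, always with a kernel in two
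variables. Evans and Gottlieb \cite{EG09} proposed using a kernel in $2M$
variables together with Cayley's first hyperdeterminant \cite{Cay43}. For a
$2M$-way array $\mathbb{A}$ of length $N$ in each direction, this is
\[
\begin{split}
\Det(\mathbb{A}) := \frac{1}{N!}
& \sum_{\sigma_1, \ldots, \sigma_M \in \fS_N} \
\sum_{\tau_1, \ldots, \tau_M \in \fS_N}
\prod_{m=1}^M \epsilon(\sigma_m) \epsilon(\tau_m) \\
& \quad \times \prod_{n=1}^N
\mathbb{A}(\sigma_1(n), \ldots, \sigma_M(n); \tau_1(n), \ldots, \tau_M(n)),
\end{split}
\]
where $\epsilon$ is the sign of a permutation. (They also allow some of the
signs to be omitted; we do not.) Given $K: \Sigma^{2M} \to \bC$ and a finite
set $V \subseteq \Sigma$, write $K_V$ for the restriction of $K$ to
$V^{2M}$. We call a simple point process \emph{hyperdeterminantal} with
kernel $K$ if
\[
\rho_N(x_1, \ldots, x_N) = \Det(K_{\{x_1, \ldots, x_N\}})
\]
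whenever $x_1, \ldots, x_N$ are distinct.

Theorem 1.1 of \cite{EG09} asserts that certain normalized
hyperdeterminants $p_1, \ldots, p_L$ are probability densities and that each
is a marginal of $p_L$. The second assertion is false in general. In the
notation of that paper, take $M=L=2$ and $\Sigma = \{1,2\}^2$ with counting
measure, and let $\psi_{m\ell}$ be the indicator of $\ell$. Then
$p_1((1,2)) = 0$, whereas $p_2((1,2),(2,1)) = 1/4$. No positive multiples of
$p_1$ and $p_2$ can be the first two correlation functions of a point
process. So the question of existence remains, and it is the subject of this
paper.

We begin with kernels that are products. Call $K: \Sigma^2 \to \bC$ a
\emph{normalized kernel} if $K(x;y) = v(x)^* v(y)$ for a Borel map $v$ from
$\Sigma$ to the unit sphere of a separable Hilbert space. Every continuous
positive semi-definite kernel with unit diagonal has this form, and a
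non-constant diagonal can be absorbed into $\mu$. The operator norm of $K$
on $L^2(\mu)$ is
\[
\|K\| = \sup_{\|u\|=1} \int_\Sigma |u^* v(x)|^2 \, \mu(dx).
\]
Given normalized kernels $K_1, \ldots, K_M$, the hyperdeterminants of the
kernel
\[
(y_1, \ldots, y_M; z_1, \ldots, z_M) \mapsto
\mathbf{1}\{y_1 = \cdots = y_M\} \prod_{m=1}^M K_m(y_m;z_m)
\]
are
\begin{equation}
\label{E:rho}
\rho_N(x_1, \ldots, x_N) = \prod_{m=1}^M \det(K_m(x_i;x_j))_{i,j=1}^N.
\end{equation}
Without the indicator one gets the same functions multiplied by
$(N!)^{M-1}$, which is the factor that the normalization in \cite{EG09}
removes. Each determinant in \eqref{E:rho} lies in $[0,1]$ by Hadamard's
inequality, so the formula also makes sense for $M = \infty$.

\begin{Theo}
\label{T:main}
Let $1 \le M \le \infty$ and let $K_m$ be normalized kernels such that
\begin{equation}
\label{E:condition}
\sum_{m=1}^M \|K_m\| \le \frac{1}{50}.
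\end{equation}
Then there is a simple point process on $\Sigma$, unique in distribution,
with the correlation functions \eqref{E:rho}.
\end{Theo}

We show in Section~\ref{S:order} that the theorem is false with any number
greater than $1/e$ in place of $1/50$. In particular, the largest common
bound on $M$ norms that guarantees existence is of exact order $1/M$. We do
not know whether $1/e$ is the best constant.

For example, take any stationary determinantal processes on $\bR^d$ with
continuous Hermitian kernels and intensities $\lambda_m$. The product of
their normalized correlation functions is realized by a stationary point
process at every intensity $\lambda \le (50 \sum_m \lambda_m^{-1})^{-1}$.
Taking $M$ copies of the sine process gives a process with explicit
correlation functions whose pair correlation vanishes like $|x-y|^{2M}$. By
contrast, with a single translation invariant Hermitian kernel it cannot
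vanish faster than $|x-y|^2$; see \cite{BL16} for the limits on determinantal
repulsion.

Our second theorem allows interactions of order $2M$ that do not factorize.
It concerns sums of the type considered in \cite{EG09}, with a diagonal term
added. Write $\delta$ for the kernel that equals $1$ when all $2M$ arguments
coincide and $0$ otherwise.

\begin{Theo}
\label{T:general}
Let $\Sigma$ be countable, $\mu$ counting measure, $M$ finite and $0<p<1$.
For $\ell$ in a countable set and $1 \le m \le M$, let $\lambda_\ell$ be real
and let $\phi_{m\ell}$ be a unit vector in $L^2(\mu)$. Put
$q := \min(p,1-p)$, and suppose that either
\begin{enumerate}[{\upshape (i)}]
\item
$\sum_{m=1}^M \big\| \sum_\ell |\lambda_\ell| \,
\phi_{m\ell} \phi_{m\ell}^* \big\| \le q/50$, or
\item
$(\phi_{m\ell})_\ell$ is orthonormal for each $m$, and
$|\lambda_\ell| \le q$ for each $\ell$.
\end{enumerate}
Then there is a hyperdeterminantal point process, unique in distribution,
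with kernel $K = p\delta + A$, where
\[
A(y_1, \ldots, y_M; z_1, \ldots, z_M) :=
\sum_\ell \lambda_\ell \prod_{m=1}^M \phi_{m\ell}(y_m) \bar\phi_{m\ell}(z_m).
\]
\end{Theo}

On a finite set every Hermitian array $A$ has such a representation, so (i)
covers a full neighborhood of $p\delta$ among Hermitian arrays. The bound $q$
in (ii) is best possible, as one sees by taking $\phi_{m\ell}$ to be the
indicator of a point $\ell \in \Sigma$.

Some instances of \eqref{E:rho} were known to be realizable. If $\mu$ is
$\lambda$ times counting measure, then intersecting independent determinantal
processes and thinning works provided that
$\prod_m \|K_m\| \le \lambda^{M-1}$. Barvinok \cite[Theorem 1.7]{Bar20}
proved a zero-free region of the corresponding size for sums of powers of
principal minors. For $M \ge 2$ this condition becomes empty in a continuum
limit, where $\lambda \to 0$ with the norms fixed. If each $K_m$ is the
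indicator of an equivalence relation on a finite set, then \eqref{E:rho}
describes Shearer's measure from the theory of the Lov\'asz local lemma
\cite{She85,SS05}. Up to its constant, Theorem~\ref{T:main} contains both the
existence of that measure on graphs of bounded degree and the sufficiency
half of the Macchi--Soshnikov theorem.

Correlation functions that are products over pairs were realized at low
intensity in \cite{AS91,KLS07}, and we follow \cite{KLS07} in deducing
existence from the non-vanishing of a partition function. Ours is a fermionic
partition function. The classical estimates for these \cite{GK85,Les87}
assume that $\int |K_m(x;y)| \, \mu(dy)$ is bounded, which fails for the sine
kernel.

We proceed differently, by making the partition function a polynomial on a
product of matrix balls and bounding its logarithmic gradient with a maximum
principle. Section~\ref{S:averaging} contains the key formula: adding a point
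to all $M$ determinants amounts to averaging over a random point of the ball,
with a weight of modulus exactly $1$. This is why no factor exponential in
$M$ is lost. The zero-free region is established in
Section~\ref{S:zero_free}, and the two theorems are deduced from it in
Sections~\ref{S:proof_main} and~\ref{S:proof_general}.

Evans and Gottlieb also asked for an analogue of the Bernoulli representation
of the number of points in a set \cite[Remark 5.1]{EG09}. In
Section~\ref{S:counts} we show that, for the processes \eqref{E:rho}, this
representation holds when $M=2$ and can fail for every $M \ge 3$.

\section{An averaging formula for bordered determinants}
\label{S:averaging}

In this section and the next, $M$ is finite and $H_1, \ldots, H_M$ are finite
dimensional complex Hilbert spaces. We write $Q = (Q_1, \ldots, Q_M)$ for a
tuple of operators on these spaces, $\bB$ for the set of tuples with
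$\|Q_m\| \le 1$ for all $m$, and $\|\cdot\|_1$ for the trace norm. The
derivative of a holomorphic function $F$ with respect to $Q_m$ in the
direction $E$ is $d_m F(Q)[E]$.

Let $\cP$ be the linear span of the functions
\begin{equation}
\label{E:minors}
Q \mapsto \prod_{m=1}^M \det(f_{mi}^* Q_m g_{mj})_{i,j=1}^{n_m},
\qquad n_m \ge 0, \quad f_{mi}, g_{mj} \in H_m.
\end{equation}
This space is closed under differentiation in a fixed direction, and its
members are affine along any line on which one $Q_m$ changes by multiples of
a rank one operator. For a unit vector $v \in H_m$, define
\begin{equation}
\label{E:border}
(B_{m,v} F)(Q) := (v^* Q_m v) F(Q) - d_m F(Q)[Q_m v v^* Q_m].
\end{equation}
Expansion along the first row and column shows that $B_{m,v}$ acts on
\eqref{E:minors} by bordering the $m^{\mathrm{th}}$ determinant with a row
and column corresponding to $f_{m0} = g_{m0} = v$. Thus $B_{m,v}$ preserves
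$\cP$, and these operators commute for different values of $m$.

Fix a tuple $U$ of unitary operators. Given $\cM \subseteq \{1, \ldots, M\}$
and unit vectors $v_m \in H_m$, $m \in \cM$, put
$B := \prod_{m \in \cM} B_{m,v_m}$ and define $R \in \bB$ by
\begin{equation}
\label{E:R}
R_m :=
\begin{cases}
(I - v_m v_m^*) U_m (I - v_m v_m^*), & m \in \cM, \\
U_m, & m \notin \cM.
\end{cases}
\end{equation}

\begin{Prop}
\label{P:average}
There are a random element $\tilde Q$ of $\bB$ and a complex random variable
$\xi$ with $|\xi|=1$ such that $\tilde Q_m = U_m$ for $m \notin \cM$,
$\|\tilde Q_m - U_m\|_1 \le 3$ for all $m$, and
\begin{align}
\bE[h(\tilde Q)] & = h(R), \label{E:mean} \\
\bE\big[\xi F(\tilde Q) \overline{h(\tilde Q)}\big]
& = (BF)(U) \, \overline{h(R)} \label{E:twisted}
\end{align}
for all $F \in \cP$ and all $h$ holomorphic in a neighborhood of $\bB$. In
particular, $(BF)(U) = \bE[\xi F(\tilde Q)]$.
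\end{Prop}

\begin{proof}
Consider first one index $m \in \cM$, and drop it from the notation. Put
$P := I - vv^*$ and write $v^* U v = r\eta$ with $0 \le r \le 1$ and
$|\eta|=1$, taking $\eta = 1$ if $r=0$.

Suppose that $r<1$. The vectors $u := PUv$ and $w := PU^*v$ are orthogonal to
$v$ and have squared length $1-r^2$. Define
\[
E := -\frac{\bar\eta \, u w^*}{1-r^2},
\qquad
Q(\omega) := R + (\omega - r)E.
\]
Since $w = U^*v - r\bar\eta v$, we have $Rw = -r\bar\eta u = rEw$. Hence
$Q(\omega)$ agrees with $\omega E$ on the plane spanned by $v$ and $w$. On the
orthogonal complement of that plane it agrees with $U$, which maps the
complement onto $\{v,u\}^\perp$. As $E$ has rank one and norm one, it follows
for $|\omega| \le 1$ that $\|Q(\omega)\| \le 1$ and
$\|Q(\omega) - U\|_1 \le 1 + 2$.

Let $F$ be a single determinant from \eqref{E:minors}, and write
$F(Q(\omega)) = \alpha + \beta\omega$. We claim that
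\begin{equation}
\label{E:one_factor}
(BF)(U) = \eta(\alpha r + \beta).
\end{equation}
If $r>0$, then $(BF)(U) = r\eta F(S)$ for
$S := U - Uvv^*U/(r\eta)$, because $F$ is affine in rank one directions. Now
$Sv = 0$ and $v^*S = 0$, so
\[
S = PSP = R - \frac{uw^*}{r\eta} = R + \frac{1-r^2}{r}E = Q(1/r),
\]
which gives \eqref{E:one_factor}. The case $r=0$ follows by continuity, on
approximating $U$ by unitaries with $v^*Uv > 0$.

If $r=1$, then $Uv = \eta v$ and $S=R$. In that case put $Q(\omega) := R$;
the two norm bounds and \eqref{E:one_factor} still hold, with $\beta = 0$.

Now restore the index. Choose $\omega_m$, $m \in \cM$, independently on the
unit circle, according to harmonic measure seen from $r_m$ (so
$\omega_m = 1$ if $r_m=1$). Put $\tilde Q_m := Q_m(\omega_m)$ and
$\xi := \prod_{m \in \cM} \eta_m \bar\omega_m$. Since $Q_m(r_m) = R_m$, the
Poisson formula gives \eqref{E:mean}. It is enough to check
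\eqref{E:twisted} for a product $F = \prod_m F_m$ as in \eqref{E:minors}, and
then
\[
\xi F(\tilde Q) = \prod_{m \in \cM} \eta_m(\alpha_m \bar\omega_m + \beta_m)
\prod_{m \notin \cM} F_m(U_m).
\]
The right side, multiplied by $\overline{h(\tilde Q)}$, is an antiholomorphic
function of $(\omega_m)$ near the closed polydisc. Its expectation is
therefore its value at $(r_m)$, and by \eqref{E:one_factor} that value is
$(BF)(U)\overline{h(R)}$.
\end{proof}

We will apply this to a function $h$ with non-negative real part that
vanishes at $U$. The next result, a consequence of Julia's lemma, controls
$h(R)$ in that situation.

\begin{Prop}
\label{P:julia}
Suppose that $h$ is holomorphic in a neighborhood of $\bB$, that
$\Re h \ge 0$ on $\bB$, and that $h(U)=0$. There are positive semi-definite
operators $\chi_m$ on $H_m$ with $\Tr \chi_m = -2\, d_m h(U)[U_m]$ such that,
for every choice of $\cM$ and of the unit vectors $v_m$,
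\[
|h(R)| \le 2 \sum_{m \in \cM} v_m^* \chi_m v_m.
\]
\end{Prop}

\begin{proof}
Let $g$ be holomorphic near the closed unit disc, with $\Re g \ge 0$ on the
disc and $g(1)=0$. We recall why
\begin{equation}
\label{E:julia}
g'(1) \in \bR \quad \text{and} \quad |g(0)| \le -2g'(1).
\end{equation}
The derivative is real because $\Re g(e^{i\theta})$ is minimal at
$\theta=0$. If $g$ is not identically zero, then $\Re g > 0$ in the open
disc, and Harnack's inequality gives $-g'(1) \ge \Re g(0)/2 > 0$. Harnack's
inequality for $\Re(1/g)$ then gives
\[
\frac{1}{|g(0)|} \ge \lim_{r \uparrow 1} \frac{1-r}{1+r} \Re \frac{1}{g(r)}
= \frac{1}{-2g'(1)}.
\]

Define $\chi_m$ by requiring that
$\Tr(\chi_m E) = -d_m h(U)[EU_m + U_m E]$ for all $E$. Its trace is as stated.
Let $g(z)$ be the value of $h$ at the tuple obtained from $U$ by replacing
$U_m$, for each $m \in \cM$, by the contraction
\[
(I - (1-z)v_m v_m^*) U_m (I - (1-z)v_m v_m^*), \qquad |z| \le 1.
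\]
Then $g(0) = h(R)$ and $-g'(1) = \sum_{m \in \cM} v_m^* \chi_m v_m$, so the
inequality follows from \eqref{E:julia}. Taking $\cM = \{m\}$ shows that
$\chi_m$ is positive semi-definite.
\end{proof}

\section{A zero-free region}
\label{S:zero_free}

In this section $\mu$ is a finite measure, $v_m: \Sigma \to H_m$ are
measurable maps with $\|v_m(x)\| \le 1$, and $\zeta: \Sigma \to \bC$ is bounded
and measurable. Define
\begin{equation}
\label{E:Z}
Z_t(Q) := \sum_{N \ge 0} \frac{t^N}{N!} \int_{\Sigma^N}
\prod_{n=1}^N \zeta(x_n)
\prod_{m=1}^M \det(v_m(x_i)^* Q_m v_m(x_j))_{i,j=1}^N
\, d\mu^{\otimes N},
\end{equation}
where the term $N=0$ is $1$. The sum is finite and $Z_t \in \cP$. Where
$Z_t(Q) \ne 0$, define an operator $T_m(t,Q)$ on $H_m$ by
\[
d_m Z_t(Q)[E] = Z_t(Q) \Tr(T_m(t,Q) E).
\]
Keeping zeros away by bounding a logarithmic gradient is in the spirit of the
barrier method of \cite{MSS15}. The use of derivative information at a
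boundary maximum is familiar from Jack's lemma \cite{Jac71}.

\begin{Theo}
\label{T:zero_free}
Suppose that $|\zeta| \le 1$ and that
$\int v_m v_m^* \, d\mu \le \kappa_m I$, where $\kappa_m > 0$ and
$\kappa := \sum_m \kappa_m \le 1/50$. Then, for $0 \le t \le 1$ and
$Q \in \bB$,
\begin{equation}
\label{E:gradient}
Z_t(Q) \ne 0 \quad \text{and} \quad
\|T_m(t,Q)\| \le 3\kappa_m t, \quad 1 \le m \le M.
\end{equation}
Moreover, $|\partial_t \log Z_t(I, \ldots, I)| \le \frac65 \mu(\Sigma)$.
\end{Theo}

\begin{proof}
We may assume that the $v_m(x)$ are unit vectors. Indeed, discard the points
where one of them vanishes, divide each by its length, and multiply $\mu$ by
$\prod_m \|v_m\|^2$. This preserves both $Z_t$ and the hypotheses, and does
not increase $\mu(\Sigma)$. With $B_x := \prod_m B_{m,v_m(x)}$, we then have
\begin{equation}
\label{E:flow}
\partial_t Z_t = \int_\Sigma \zeta(x) \, B_x Z_t \, \mu(dx).
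\end{equation}
Put $\Gamma := e^{9\kappa} < 6/5$. If \eqref{E:gradient} holds on $\bB$ at
time $t$, then integrating $d \log Z_t$ along a line segment shows that, in
the setting of Proposition~\ref{P:average},
\begin{equation}
\label{E:ratio}
|Z_t(\tilde Q)| \le \Gamma |Z_t(U)|,
\quad \text{and hence} \quad
|(BZ_t)(U)| \le \Gamma |Z_t(U)|.
\end{equation}
The last assertion of the theorem thus follows from \eqref{E:gradient} and
\eqref{E:flow}.

\medskip
\noindent\emph{The first time of equality.}
As $t \downarrow 0$, uniformly on $\bB$, we have $Z_t \to 1$ and
\[
t^{-1} T_m(t,Q) \to
\int_\Sigma \zeta \, v_m v_m^* \prod_{k \ne m} (v_k^* Q_k v_k) \, d\mu.
\]
The limit has norm at most $\kappa_m$ by the Cauchy--Schwarz inequality. So
\eqref{E:gradient} holds with strict inequalities for small $t>0$. Let $t_0$
be the supremum of the $\tau \le 1$ for which it does so on
$(0,\tau] \times \bB$. Since $Z_t(0)=1$, for $t<t_0$ we have
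$|\log Z_t| \le 3\sum_m \kappa_m \dim H_m$ on $\bB$. Therefore $Z_{t_0}$ has
no zeros in $\bB$, and \eqref{E:gradient} holds at $t_0$. If the inequalities
are strict there, then $t_0=1$ by compactness and we are done.

Suppose instead that, for some index $m$ and unit vectors $a,b \in H_m$, the
function
\[
\varphi(t,Q) := b^* T_m(t,Q) a
\]
attains the modulus $s := 3\kappa_m t_0$ at time $t_0$. It then does so at a
tuple $U$ of unitaries: take singular value decompositions of a maximizing
tuple, and apply the maximum principle with the singular values as complex
variables in a polydisc. After multiplying $b$ by a phase, we have
$\varphi(t_0,U) = s$. Write
\[
Z := Z_{t_0}, \qquad h := s - \varphi(t_0,\cdot), \qquad
D := t_0 \, \partial_t \varphi(t_0,U).
\]
Let $\partial$ denote differentiation with respect to $Q_m$ in the direction
$ab^*$, so that $\varphi = \partial Z_t / Z_t$ and
$hZ = sZ - \partial Z \in \cP$.

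Multiplying any one $Q_k$ by a scalar has the same effect on \eqref{E:Z} as
multiplying $t$ by that scalar. Consequently,
$d_k\varphi[Q_k] = t\partial_t\varphi$ for $k \ne m$, while
$d_m\varphi[Q_m] = t\partial_t\varphi - \varphi$.
Proposition~\ref{P:julia} applies to $h$ and gives operators with
$\Tr\chi_k = 2D$ for $k \ne m$ and $\Tr\chi_m = 2(D-s)$. In particular, $D$
is real and
\begin{equation}
\label{E:D_lower}
D \ge s > 0.
\end{equation}
Let $R_x$ and $R_x'$ be the tuples \eqref{E:R} formed with the vectors
$v_k(x)$, for $\cM = \{1, \ldots, M\}$ and for
$\cM = \{1, \ldots, M\} \setminus \{m\}$ respectively. Since
$\int v_k^* \chi_k v_k \, d\mu \le \kappa_k \Tr\chi_k$, the same proposition
gives
\begin{equation}
\label{E:influence}
\int_\Sigma |h(R_x)| \, \mu(dx) \le 4\kappa D,
\qquad
\int_\Sigma |h(R_x')| \, \mu(dx) \le 4\kappa D.
\end{equation}

We will contradict \eqref{E:D_lower}. By \eqref{E:flow},
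\begin{equation}
\label{E:D}
\begin{split}
D & = \frac{t_0}{Z(U)} \int_\Sigma \zeta(x)
\big[\partial B_x Z - s B_x Z\big](U) \, \mu(dx) \\
& = \frac{t_0}{Z(U)} \int_\Sigma \zeta(x)
\big[-B_x(hZ) + (\partial B_x - B_x \partial) Z\big](U) \, \mu(dx).
\end{split}
\end{equation}

\medskip
\noindent\emph{The first term.}
Apply Proposition~\ref{P:average} with $\cM = \{1, \ldots, M\}$. Writing
$h = 2\Re h - \bar h$ and using \eqref{E:twisted}, we get
\[
\begin{split}
B_x(hZ)(U) & = \bE[\xi Z(\tilde Q) h(\tilde Q)] \\
& = 2\,\bE[\xi Z(\tilde Q) \Re h(\tilde Q)] - (B_x Z)(U)\,\overline{h(R_x)}.
\end{split}
\]
The variable $\Re h(\tilde Q)$ is non-negative and has mean $\Re h(R_x)$. By
\eqref{E:ratio}, the modulus of the last expression is therefore at most
$3\Gamma |Z(U)| \, |h(R_x)|$. Hence, by \eqref{E:influence},
\begin{equation}
\label{E:first}
\frac{1}{|Z(U)|} \int_\Sigma |B_x(hZ)(U)| \, \mu(dx) \le 12\,\Gamma \kappa D.
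\end{equation}

\medskip
\noindent\emph{The second term.}
Abbreviate $v_m(x)$ to $v$. Differentiating \eqref{E:border} gives
\[
\begin{split}
(\partial B_{m,v} - B_{m,v}\partial) Z
= (v^*a)(b^*v) Z & - (b^*v)\, d_m Z[a v^* Q_m] \\
& - (v^*a)\, d_m Z[Q_m v b^*].
\end{split}
\]
The other factors of $B_x$ commute with $\partial$ and do not involve $Q_m$.
We may therefore put $Q_m = U_m$ and apply Proposition~\ref{P:average} with
$\cM = \{1, \ldots, M\} \setminus \{m\}$. With
$\tilde T := T_m(t_0,\tilde Q)$, this and \eqref{E:ratio} yield
\[
\begin{split}
& \frac{|(\partial B_x - B_x\partial)Z(U)|}{\Gamma |Z(U)|} \\
& \quad \le |v^*a|\,|b^*v| + |b^*v| \, \bE|v^* U_m \tilde T a|
+ |v^*a| \, \bE|b^* \tilde T U_m v|.
\end{split}
\]
Because $\|\tilde T\| \le s$, we have
\[
\|\tilde T a - sb\|^2 \le 2s^2 - 2s\Re(b^*\tilde T a) = 2s \Re h(\tilde Q),
\]
and the same bound holds for $\|\tilde T^* b - sa\|^2$. By \eqref{E:mean} and
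Jensen's inequality,
\[
\begin{split}
\bE|v^* U_m \tilde T a| & \le s|v^* U_m b| + \sqrt{2s|h(R_x')|}, \\
\bE|b^* \tilde T U_m v| & \le s|a^* U_m v| + \sqrt{2s|h(R_x')|}.
\end{split}
\]
Now integrate over $x$. The vectors $a$, $b$, $U_m b$ and $U_m^* a$ have unit
length and do not depend on $x$. The Cauchy--Schwarz inequality, the
hypothesis on $v_m$ and \eqref{E:influence} therefore give
\begin{equation}
\label{E:second}
\begin{split}
& \frac{1}{|Z(U)|} \int_\Sigma |(\partial B_x - B_x\partial)Z(U)| \, \mu(dx) \\
& \quad \le \Gamma\big(\kappa_m + 2s\kappa_m + 2\sqrt{8\kappa_m s\kappa D}\big)
\le \Gamma(\kappa_m + 8\kappa D),
\end{split}
\end{equation}
where the last step uses $\kappa_m \le \kappa$, $s \le D$ and
$2 + 2\sqrt8 < 8$.

Finally, $t_0\kappa_m = s/3 \le D/3$ and $t_0 \le 1$. Substituting
\eqref{E:first} and \eqref{E:second} into \eqref{E:D}, we find that
\[
D \le \Gamma\left(\frac13 + 20\kappa\right) D
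\le \frac65\left(\frac13 + \frac25\right) D = \frac{22}{25}D.
\]
This contradicts \eqref{E:D_lower}.
\end{proof}

\section{Proof of Theorem \ref{T:main}}
\label{S:proof_main}

We may assume that $\mu \ne 0$. Put $\rho_0 := 1$. For a compact set
$C \subseteq \Sigma$, $n \ge 0$ and $x_1, \ldots, x_n \in C$, define
\begin{equation}
\label{E:janossy}
j_n^C(x_1, \ldots, x_n) := \sum_{k \ge 0} \frac{(-1)^k}{k!}
\int_{C^k} \rho_{n+k}(x_1, \ldots, x_n, y) \, \mu^{\otimes k}(dy).
\end{equation}
We use the standard inclusion--exclusion construction, as in
\cite[Section 3]{KLS07}. Since $0 \le \rho_N \le 1$, all the series involved
converge absolutely, and rearrangement gives
\[
\sum_{k \ge 0} \frac{1}{k!} \int_{C^k} j_{n+k}^C(x_1, \ldots, x_n, y)
\, \mu^{\otimes k}(dy) = \rho_n(x_1, \ldots, x_n).
\]
Thus, if the $j_n^C$ are non-negative, they are the Janossy densities of a
point process on $C$ with correlation functions $\rho_n$. Conversely, any such
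process has the Janossy densities \eqref{E:janossy}. These processes are
therefore unique and consistent as $C$ varies, and they define a process on
$\Sigma$. It is simple because $\rho_2(x,x)=0$. So it suffices to prove that
$j_n^C \ge 0$.

Write $K_m(x;y) = v_m(x)^* v_m(y)$. By dominated convergence, we may keep only
finitely many of the kernels and replace each $v_m$ by its orthogonal
projection onto a finite dimensional subspace $H_m$. The hypotheses of
Theorem~\ref{T:zero_free} then hold for the restriction of $\mu$ to $C$, with
$\kappa_m = \|K_m\|$ and $\zeta = -1$.

Let $Q_m$ be the orthogonal projection of $H_m$ onto the orthogonal complement
of $v_m(x_1), \ldots, v_m(x_n)$. The Gram determinant of these $n$ vectors
together with $v_m(y_1), \ldots, v_m(y_k)$ is the Gram determinant of the first
$n$ multiplied by $\det(v_m(y_i)^* Q_m v_m(y_j))_{i,j=1}^k$. Hence
\begin{equation}
\label{E:factor}
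j_n^C(x_1, \ldots, x_n) = \rho_n(x_1, \ldots, x_n) \, Z_1(Q).
\end{equation}
The function $t \mapsto Z_t(Q)$ is real, equals $1$ at $t=0$, and has no zero
in $[0,1]$ by Theorem~\ref{T:zero_free}. So $Z_1(Q) > 0$, and the proof is
complete.

\begin{Rem}
Adding a point $x_{n+1}$ changes each $Q_m$ in \eqref{E:factor} by a
projection of rank at most one. With $\kappa := \sum_m \|K_m\|$, the bound
\eqref{E:gradient} and a passage to the limit give
\[
e^{-3\kappa} \rho_{n+1} \, j_n^C \le \rho_n \, j_{n+1}^C
\le e^{3\kappa} \rho_{n+1} \, j_n^C.
\]
Thus, in every window and given any configuration with $j_n^C>0$, the
conditional intensity $j_{n+1}^C / j_n^C$ is within a factor $1.07$ of the
explicit ratio $\rho_{n+1}/\rho_n$.
\end{Rem}

\section{Proof of Theorem \ref{T:general}}
\label{S:proof_general}

We use Asano contraction \cite{Asa70}, in the following form. Suppose that a
polynomial is affine in each of its variables and has no zeros in the closed
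unit polydisc. Single out variables $\omega_1, \ldots, \omega_M$, let $\alpha$
be the part that contains none of them, and let $\beta$ be the coefficient of
their product. Then $\alpha + \beta w$, where $w$ is a new variable, also has
no zeros in the closed unit polydisc. To see this, fix the other variables and
set every $\omega_m$ equal to $\omega$. The polynomial
$\alpha + \cdots + \beta\omega^M$ has no roots in the closed disc, and so
$|\alpha| > |\beta|$.

The series defining $A$ converges absolutely, by the Cauchy--Schwarz
inequality. As in Section~\ref{S:proof_main}, it suffices to show for finite
sets $T \subseteq C \subseteq \Sigma$ that
\[
j^C(T) := \sum_{T \subseteq W \subseteq C} (-1)^{|W \setminus T|} \Det(K_W)
\ge 0,
\]
where $\Det(K_\emptyset) := 1$. By continuity, we may suppose that there are
finitely many indices $\ell$ and, in case (ii), that $|\lambda_\ell| < q$.

Expanding the products in the definition of the hyperdeterminant gives
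$\Det(K_W) = \sum_{V \subseteq W} p^{|W \setminus V|} \Det(A_V)$. It follows
that
\begin{equation}
\label{E:Y}
j^C(T) = p^{|T|}(1-p)^{|C \setminus T|} \, Y(w),
\qquad
Y(w) := \sum_{V \subseteq C} \frac{\Det(A_V)}{q^{|V|}} \prod_{x \in V} w_x,
\end{equation}
where $w_x = q/p$ for $x \in T$ and $w_x = -q/(1-p)$ for
$x \in C \setminus T$. By the Cauchy--Binet expansion for hyperdeterminants
\cite[Proposition 2.1]{EG09},
\begin{equation}
\label{E:cauchy_binet}
\Det(A_V) = \sum_{|S| = |V|} \prod_{\ell \in S} \lambda_\ell
\prod_{m=1}^M \big|\det(\phi_{m\ell}(x))_{x \in V,\, \ell \in S}\big|^2,
\end{equation}
the sum being over sets $S$ of indices. (The cited result gives this for
$\lambda_\ell \ge 0$, and both sides are polynomials in the $\lambda_\ell$.)
So $Y$ has real coefficients and $Y(0)=1$, and it is enough to prove that $Y$
has no zeros in the closed unit polydisc.

Let $Q_m$ be the operator that multiplies by $\omega_{mx}$ at $x \in C$ and by
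$0$ off $C$, where $|\omega_{mx}| \le 1$. Consider
\begin{equation}
\label{E:before}
\sum_S \prod_{\ell \in S} \frac{\lambda_\ell}{q}
\prod_{m=1}^M \det(\phi_{m\ell}^* Q_m \phi_{m\ell'})_{\ell,\ell' \in S}.
\end{equation}
We claim that this is not zero. In case (i) it is $Z_1(Q)$ for the measure with
mass $|\lambda_\ell|/q$ at $\ell$, with $v_m(\ell) = \phi_{m\ell}$ and with
$\zeta(\ell)$ the sign of $\lambda_\ell$. Here $H_m$ is spanned by the
$\phi_{m\ell}$ and the functions supported on $C$. The claim then follows from
Theorem~\ref{T:zero_free}.

In case (ii), each matrix
$G_m := (\phi_{m\ell}^* Q_m \phi_{m\ell'})_{\ell,\ell'}$ is a contraction, and
the claim is a multivariate form of \cite[Theorem 1.7]{Bar20}. Choose $0<r<1$
with $|\lambda_\ell|/q \le r^M$ for all $\ell$. The polynomial
$\prod_m \det(I + r \operatorname{diag}(y_{m\ell})_\ell \, G_m)$ has no zeros
for $|y_{m\ell}| \le 1$. Contracting $y_{1\ell}, \ldots, y_{M\ell}$ for each
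$\ell$, and giving the new variable the value $\lambda_\ell/(qr^M)$, produces
\eqref{E:before}. This proves the claim.

Finally, the ordinary Cauchy--Binet formula gives
\[
\det(\phi_{m\ell}^* Q_m \phi_{m\ell'})_{\ell,\ell' \in S}
= \sum_{V \subseteq C,\, |V| = |S|} \ \prod_{x \in V} \omega_{mx} \,
\big|\det(\phi_{m\ell}(x))_{x \in V,\, \ell \in S}\big|^2.
\]
Contract $\omega_{1x}, \ldots, \omega_{Mx}$ in \eqref{E:before} for each
$x \in C$ in turn. The terms that survive are those with the same set $V$ for
every $m$. By \eqref{E:cauchy_binet} the result is $Y$, which therefore has no
zeros in the closed unit polydisc.

\section{Dependence on the order $M$}
\label{S:order}

The additive form of \eqref{E:condition} is not an artifact of the proof. The
following example uses projection kernels on the factors of a product space,
the setting of \cite{EG09}. The argument is a version of Shearer's recursion
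\cite{She85,SS05}.

\begin{Theo}
\label{T:optimal}
Let $2 \le M < \infty$ and $\kappa > (1-1/M)^{M-1}$. There are a measure on a
finite set and normalized kernels $K_1, \ldots, K_M$, each of norm $\kappa/M$,
such that no point process has the correlation functions \eqref{E:rho}.
Consequently, $1/50$ cannot be replaced in Theorem~\ref{T:main} by any number
greater than $1/e$.
\end{Theo}

\begin{proof}
Let $\Sigma = \{1, \ldots, L\}^M$ and $K_m(x;y) = \mathbf{1}\{x_m = y_m\}$, and
let $\mu$ give mass $(\kappa/M)L^{1-M}$ to each point. Then
$\|K_m\| = \kappa/M$. Put
\[
c_0 := \max_{0 \le \alpha \le 1} \alpha(1-\alpha)^{M-1}
= \frac{(M-1)^{M-1}}{M^M}
\]
and choose $c_0 < c_1 < c_2 < \kappa/M$. Choose an integer $J \ge 1$ with
$c_1(c_1/c_0)^J > 1$, and then $L > J$ with $c_2(1-J/L)^{M-1} \ge c_1$.

Suppose that the process exists. Thin it independently so that each site is
occupied with probability $\lambda := c_2 L^{1-M}$. For
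$n = (n_1, \ldots, n_M)$ with $0 \le n_k \le L$, let $z(n)$ be the probability
that the thinned process has no point in $\prod_k \{1, \ldots, n_k\}$. This is
positive because of the thinning, and it is non-increasing in $n$. By
inclusion--exclusion, $z(n)$ is the sum of $(-\lambda)^{|S|}$ over the subsets
$S$ of the box in which no two points agree in any coordinate. Let $e_m$ be the
$m^{\mathrm{th}}$ coordinate vector and $e := e_1 + \cdots + e_M$. When all
$n_k \ge 1$, separating the sets that contain a point with $x_m = n_m$ gives
\[
a(n,m) := 1 - \frac{z(n)}{z(n-e_m)}
= \lambda \, \frac{z(n-e)}{z(n-e_m)} \prod_{k \ne m} n_k.
\]

For $0 \le j \le J$, let $\alpha_j < 1$ be the minimum of $a(n,m)$ over all $m$
and all $n$ whose entries are at least $L-J+j$. Then $\alpha_0 \ge c_1$. If
$j \ge 1$ and $n$ is in this range, then $z(n-e_m)/z(n-e)$ is a telescoping
product of $M-1$ factors, each at most $1-\alpha_{j-1}$. Hence
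\[
\alpha_j \ge \frac{c_1}{(1-\alpha_{j-1})^{M-1}}
\ge \frac{c_1}{c_0}\,\alpha_{j-1}.
\]
This gives $\alpha_J > 1$, a contradiction. The last assertion follows because
$(1-1/M)^{M-1}$ converges to $\exp(-1)$.
\end{proof}

\begin{Rem}
Let $\mu$ be $\lambda$ times Lebesgue measure on $\bR$, and let
$S(x) := \sin(\pi x)/(\pi x)$. The kernel $S(x-y)$ has norm $\lambda$, so the
$M^{\mathrm{th}}$ powers of the sine determinants are realized whenever
$\lambda \le 1/(50M)$. The kernels $S(2^m(x-y))$, $m \ge 1$, have norms
$2^{-m}\lambda$. For $\lambda \le 1/50$ they therefore give a stationary process
with $M = \infty$, whose pair correlation vanishes to infinite order on the
diagonal.
\end{Rem}

\begin{Rem}
By Vizing's theorem, the edges of a finite graph of maximal degree $\Delta$
can be split into $\Delta+1$ matchings. Let $K_m(x;y)$ be $1$ if $x=y$ or
$\{x,y\}$ is in the $m^{\mathrm{th}}$ matching, and $0$ otherwise. If $\mu$ is
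$\lambda$ times counting measure, then $\|K_m\| \le 2\lambda$ and \eqref{E:rho}
is the indicator of the independent sets. Theorem~\ref{T:main} produces
Shearer's measure for $\lambda \le 1/(100(\Delta+1))$, which is the condition of
the local lemma up to a constant.
\end{Rem}

\section{The number of points in a set}
\label{S:counts}

Throughout this section $\rho_N$ is given by \eqref{E:rho}, and $C$ is a
relatively compact Borel set. Define the entire function
\[
G_C(z) := \sum_{N \ge 0} \frac{z^N}{N!} \int_{C^N} \rho_N \, d\mu^{\otimes N}.
\]
If the process exists and $J_C$ is the number of its points in $C$, then
$G_C(z) = \bE[(1+z)^{J_C}]$.

When $M=2$, the zeros of $G_C$ take over the role of the eigenvalues of a
determinantal kernel. That they are real is an extension of the theorem of
Heilmann and Lieb \cite{HL72} for bipartite graphs, and we obtain it by the
method used for mixed characteristic polynomials in \cite{MSS15}.

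\begin{Theo}
\label{T:two}
Let $M=2$, with no assumption on the norms of the normalized kernels $K_1$ and
$K_2$. For each $C$ there are numbers
$\theta_1(C) \ge \theta_2(C) \ge \cdots \ge 0$ with sum $\mu(C)$ such that
\[
G_C(z) = \prod_j (1 + \theta_j(C) z).
\]
A point process with the correlation functions \eqref{E:rho} exists if and only
if $\theta_1(C) \le 1$ for every compact $C$. In that case $\|K_1\| \le 1$,
$\|K_2\| \le 1$, and each $J_C$ is distributed as a sum of independent Bernoulli
random variables with success probabilities $\theta_j(C)$.
\end{Theo}

\begin{proof}
A polynomial is called stable if it has no zeros at which all the variables
have positive imaginary part. We use three standard facts, in each of which the
resulting polynomial is allowed to vanish identically. First,
$\det(\sum_i y_i A_i)$ is stable if the $A_i$ are positive semi-definite.
Second, setting a variable equal to zero preserves stability; see
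\cite[Section 3.2]{MSS15} for both. Third, $1 - c\,\partial_y\partial_{y'}$
preserves stability for $c \ge 0$ \cite{LS81,BB10}.

Suppose to begin with that $v_1$ and $v_2$ take values in the unit balls of
finite dimensional spaces. Let $Z$ denote \eqref{E:Z} with $t=1$, $\zeta=-1$
and $\mu$ restricted to $C$. Let $Q$ be a pair of orthogonal projections with
total rank $d_1$ and total corank $d_2$, and put
\[
f(s_1,s_2) := s_1^{d_1} s_2^{d_2} \, Z\big(s_1^{-1}Q + s_2^{-1}(I-Q)\big).
\]
If $\mu$ has finite support, then $f$ is the value at $y=0$ of
\[
\prod_{x \in C} \big(1 - \mu\{x\}\,\partial_{y_{1x}}\partial_{y_{2x}}\big)
\prod_{m=1}^2 \det\Big(s_1Q_m + s_2(I-Q_m)
+ \sum_{x} y_{mx} v_m(x)v_m(x)^*\Big),
\]
where $x$ runs over the support. So $f$ is a stable polynomial with real
coefficients, and its homogeneous part of top degree is $s_1^{d_1}s_2^{d_2}$.
The same holds for general $\mu$ by Hurwitz's theorem, on approximating the
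image of $\mu|_C$ under $(v_1,v_2)$ weakly by finitely supported measures.

In particular, $f(s,s) = s^{d_1+d_2} G_C(-s^{-2})$ has only real roots. Hence
$G_C$ has the stated factorization, and the largest root of $f(s,s)$ is
$\sqrt{\theta_1}$.

Let $\hat f(s_1,s_2,s_0)$ be the homogenization of $f$. For every
$y \in \bR^3$, the polynomial $\tau \mapsto \hat f(y + \tau(1,1,0))$ is monic
with only real roots. By G{\aa}rding's theorem \cite{Gar59}, the set of $y$ for
which these roots are all negative is a convex cone. This cone contains
$(s,s,1)$ for $s > \sqrt{\theta_1}$ and $(a,b,0)$ for $a,b>0$. Therefore
$f(s_1,s_2) > 0$ whenever $s_1,s_2 > \sqrt{\theta_1}$. Dividing by
$s_1^{d_1}s_2^{d_2}$ and letting $s_2 \to \infty$, we obtain
$Z(\sqrt t\, Q) \ge 0$ for $0<t<1/\theta_1$. With $Q$ chosen as in
\eqref{E:factor}, this says that
\begin{equation}
\label{E:palm}
\sum_{k \ge 0} \frac{(-t)^k}{k!} \int_{C^k} \rho_{n+k}(x_1, \ldots, x_n, y)
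\, \mu^{\otimes k}(dy) \ge 0, \qquad 0<t<1/\theta_1.
\end{equation}
With $Q = (uu^*, I)$ for a unit vector $u$, it says that
\begin{equation}
\label{E:norm}
\int_C |u^* v_1(x)|^2 \, \|v_2(x)\|^2 \, \mu(dx) \le \theta_1.
\end{equation}

In general, project $v_1$ and $v_2$ onto increasing finite dimensional
subspaces with dense union. The corresponding polynomials converge to $G_C$
locally uniformly. By the Laguerre--P\'olya theorem, a limit of polynomials
with negative roots and constant term $1$ has the form
$e^{\gamma z}\prod_j(1+\theta_j z)$, with $\gamma, \theta_j \ge 0$ and
$\sum_j \theta_j < \infty$. The coefficients of $G_C$ are at most those of the
Fredholm determinant of the trace class operator $K_1$ on $C$. That determinant
has exponential type zero, so $\gamma=0$, and $\sum_j \theta_j = G_C'(0) =
\mu(C)$. The approximating values of $\theta_1$ converge to $\theta_1(C)$ by
Hurwitz's theorem, so \eqref{E:palm} and \eqref{E:norm} persist in the limit.

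If $\theta_1(C) \le 1$ for all compact $C$, then letting $t \uparrow 1$ in
\eqref{E:palm} shows that the functions \eqref{E:janossy} are non-negative, and
the process exists. Conversely, if it exists, then $G_C(z) > 0$ for
$-1<z\le0$, and so $\theta_1(C) \le 1$ for every relatively compact $C$. The
factorization of $G_C$ is then the Bernoulli representation. Finally,
\eqref{E:norm} gives $\|K_1\| \le 1$, and $\|K_2\| \le 1$ by symmetry.
\end{proof}

For larger $M$ the Bernoulli representation is lost, but the central limit
theorem that it usually supplies remains.

\begin{Prop}
\label{P:counts}
For every $M \ge 3$ there is a process satisfying \eqref{E:condition} for which
some $J_C$ is not distributed as a sum of independent Bernoulli random
variables. However, for every process satisfying \eqref{E:condition},
\[
\tfrac{49}{50}\,\mu(C) \le \operatorname{Var}(J_C) \le \mu(C),
\]
and $(J_C - \mu(C))/\sqrt{\operatorname{Var}(J_C)}$ converges in distribution to
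a standard normal variable along any sequence of relatively compact sets with
$\mu(C) \to \infty$.
\end{Prop}

\begin{proof}
Let $\Sigma = C = \{(0,0,0),(0,1,1),(2,0,2),(3,3,0)\}$, with mass $\lambda$ at
each point, and let $K_m(x;y) = \mathbf{1}\{x_m=y_m\}$ for $m \le 3$. For finite
$M>3$, put $K_m = K_3$ for the remaining $m$. Condition \eqref{E:condition}
holds for small $\lambda>0$. We have $G_C(z) = w^3 + w - 1$ with
$w = 1+\lambda z$, and this polynomial has only one real root, so $J_C$ is not a
Bernoulli sum.

For $M=\infty$, replace each of the four points by an interval of mass
$\lambda$, on which $K_1$, $K_2$ and $K_3$ are constant. For $m>3$, let $K_m$ be
the indicator of lying in the same cell of a partition of the four intervals
into $2^{m+n}$ cells of equal mass. For a fixed small $\lambda$, condition
\eqref{E:condition} holds for all $n \ge 0$. As $n \to \infty$, $G_C$ converges
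locally uniformly to the same cubic, and so it has a non-real zero for large
$n$.

Now assume \eqref{E:condition}. The variance is
$\mu(C) - \int_{C^2}(1-\rho_2)\,d\mu^{\otimes2}$. The bounds on it follow from
$0 \le 1-\rho_2(x,y) \le \sum_m |K_m(x;y)|^2$ and
$\int |K_m(x;y)|^2\,\mu(dy) \le \|K_m\|$.

Apply Theorem~\ref{T:zero_free}, with $\zeta$ constant, to the approximations
used in Section~\ref{S:proof_main}. Together with Montel's theorem, this shows
that $\log G_C$ is holomorphic in the open unit disc and satisfies
$|\log G_C(z)| \le \frac65\mu(C)|z|$. Hence
\[
\big|\log \bE[e^{wJ_C}]\big| = |\log G_C(e^w-1)| \le \mu(C),
\qquad |w| \le 1/2.
\]
By Cauchy's estimates, the $n^{\mathrm{th}}$ cumulant of $J_C$ is at most
$n!\,2^n\mu(C)$ in modulus. The cumulants of order $n \ge 3$ of the standardized
variable therefore tend to zero, which proves the convergence.
\end{proof}

\end{document}
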